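# Huber Regression with Unlabeled Data: Sharp Error Bounds under Label Contamination

Claude

*Autonomous unpublished manuscript*

**Abstract:** A semi-supervised version of kernel Huber regression assigns the label zero to unlabeled points and inflates the observed labels. We ask whether these artificial labels make the algorithm more or less robust. We prove matching upper and lower bounds for its worst-case error in terms of both sample sizes, both tuning parameters and the fraction $\varepsilon$ of corrupted labels. There are two main consequences when the regression function has regularity $r<1/2$. First, supervised regularization with any even convex loss has worst-case error at least of order $\varepsilon^{\theta(r)}$, for an explicit $\theta(r)<1$, however many labels are available. The Huber loss attains this exponent. Second, the zero labels reduce the error to the optimal order $\varepsilon$, up to a logarithm, and we determine how many are needed. For clean data, we also find the smallest order of the Huber parameter that gives the minimax rate.

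**Keywords:** robust regression; Huber loss; reproducing kernel Hilbert space; unlabeled data; label contamination

**MSC:** 62G08; 62G35

## 1. Introduction

One wrong label can move a least squares estimate arbitrarily far. Huber's loss [1] prevents this by limiting the force that each residual exerts on the fit. For its kernel version, consistency is studied in [2,3] and rates under weak moment conditions in [4,5]. Chinot [6] obtained optimal bounds with corrupted labels when the target lies in the reproducing kernel Hilbert space (RKHS). Kalogridis [7] treated targets outside the RKHS under an embedding condition into $L^\infty$.

Unlabeled data give another way to handle such targets. The device of padding the sample with zero labels appears in [8], and it has been used for several least squares methods [9,10]. Wang, Wang, Peng, Li and Yin [11] combined it with the Huber loss and obtained the minimax rate on clean data. Their analysis takes the Huber parameter so large that the algorithm is a small perturbation of least squares, so it does not show how padding affects robustness. There is reason to fear that padding does harm, since the inflated labels look like outliers among the zeros.

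Let $\mathcal X$ be a compact subset of a Euclidean space and $\rho$ a distribution on $\mathcal X\times\mathbb R$, with marginal $\rho_{\mathcal X}$ and regression function $f^*(x)=\mathbb E(Y|X=x)$. We draw $N\ge2$ pairs $(x_i,y_i)$ from $\rho$ and $\tilde N\ge0$ further inputs from $\rho_{\mathcal X}$, all independently. Put

$$n=N+\tilde N,\qquad m=\frac nN,\qquad y_i^*=\begin{cases}my_i,&i\le N,\\0,&N<i\le n.\end{cases}\tag{1}$$

Let $K$ be a Mercer kernel with $K(x,x)\le1$ and RKHS $\mathcal H_K$, so that $\|f\|_\infty\le\|f\|_K$. Write $K_x=K(x,\cdot)$. The Huber loss is $\ell_\sigma(t)=t^2$ for $|t|\le\sigma$ and $\ell_\sigma(t)=2\sigma|t|-\sigma^2$ otherwise. The algorithm of [11] is

$$\hat f=\arg\min_{f\in\mathcal H_K}\Big\{\frac1n\sum_{i=1}^n\ell_\sigma(y_i^*-f(x_i))+\lambda\|f\|_K^2\Big\}.\tag{2}$$

The case $m=1$ is supervised Huber regression.

In this paper, we show that padding improves robustness, and we quantify the improvement. The parameter $\sigma$ limits the pull of an outlier, but it also limits the force with which clean points pull back a fit that overshoots. Outside the RKHS, these two effects conflict. Padding separates them: labels are cut off at the level

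$$\tau=\sigma/m,$$

while overshoots are resisted up to the level $\sigma=m\tau$. We are not aware of earlier matching bounds for this trade-off.

## 2. Assumptions and Main Results

We measure the error in the norm $\|\cdot\|_\rho$ of $L^2_{\rho_{\mathcal X}}$. Let $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}(x)$. We use normalized forms of the three assumptions of [11], with no embedding condition. The regularity assumption is

$$f^*=L_K^rh,\qquad\|h\|_\rho\le1,\qquad0<r\le1.\tag{3}$$

It implies $f^*\in\mathcal H_K$ when $r\ge1/2$. The capacity assumption is that, for some $0<s\le1$ and $C_0\ge2$,

$$\mathcal N(t):=\operatorname{Trace}\big((L_K+t)^{-1}L_K\big)\le C_0t^{-s}\qquad\text{for all }t>0.\tag{4}$$

The moment assumption, which implies $|f^*|\le1$, is

$$\mathbb E(|Y|^q|X)\le q!/2\qquad\text{for all integers }q\ge2.\tag{5}$$

We add gross errors to this model. A set $O\subset\{1,\dots,N\}$ of $k=\varepsilon N$ indices, with $0\le\varepsilon\le1/8$, is chosen independently of the data and is unknown to the learner. Before (1) is formed, the labels indexed by $O$ may be replaced by arbitrary numbers, which may depend on all the data.

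The *worst-case error* $\mathcal R$ of an algorithm is the smallest $t$ such that

$$\mathbb P(\|\hat f-f^*\|_\rho>t)\le1/20$$

for all $(\mathcal X,K,\rho)$ satisfying (3)–(5) and all such corruptions. The constants $c,C,C_1,C_2$ depend only on $r,s,C_0$, and $c,C$ may change from line to line.

Our benchmark is

$$\eta=\max\{N^{-\frac r{2r+s}},\ \varepsilon\}.$$

The first term is the usual minimax rate [12]. The second is also unavoidable: Bernoulli$(\varepsilon/4)$ labels can be imitated, up to total variation distance $1/4$, by corrupting labels that are all zero.

### 2.1. Convergence in the Supervised Learning

Without unlabeled data, the benchmark is missed for every $r<1/2$, and changing the convex loss does not help.

**Theorem 1.** *Let $0<r<1/2$, $m=1$, $\varepsilon>0$ and $N\ge C_2\varepsilon^{-(1+s)/r}$. Put*

$$\theta=\begin{cases}2r,&0<r\le\frac14,\\ \frac32-\frac1{4r},&\frac14<r<\frac12.\end{cases}$$

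*(i) If $\ell_\sigma$ in (2) is replaced by any even convex function $\ell:\mathbb R\to\mathbb R$, then $\mathcal R\ge c\,\varepsilon^\theta$ for every $\lambda>0$.*

*(ii) The Huber loss with suitable $\lambda,\sigma$ gives $\mathcal R\le C\varepsilon^\theta\log N$.*

**Remark 1.** *The loss in (i) may depend on $N$ and $\varepsilon$. On clean data, least squares attains the minimax rate without unlabeled points whenever $2r+s>1$ [13,14]. Theorem 1 shows that contamination creates a barrier at $r=1/2$, whatever the capacity.*

### 2.2. Convergence in the Semi-Supervised Learning

The error of (2) is described by a variance term, a bias term and an overshoot term:

$$\mathcal V=\sqrt{\frac{1+\varepsilon\tau^2}{N\lambda^s}},\qquad\mathcal B=\lambda^r+\varepsilon\tau,\qquad\mathcal S=\frac{\mathcal B^{3/2}}{\sigma^{1/2}\lambda^{1/4}}.\tag{6}$$

**Theorem 2.** *Let $0<\lambda\le1$ and $0<\delta<1/2$, and suppose that*

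$$n\lambda\ge C_1\log\frac n\delta,\qquad\tau\ge C_1\log\frac n\delta,\qquad m^2N\lambda^{1+s}\ge\frac{C_1\varepsilon}{\delta^2}.\tag{7}$$

*Then, with probability at least $1-\delta$,*

$$\|\hat f-f^*\|_\rho\le C(\delta^{-1}\mathcal V+\mathcal B+\mathcal S).$$

*If $\varepsilon=0$ and $N\lambda^{1-s}\ge1$, the factor $\delta^{-1}$ can be replaced by $\log(2/\delta)$.*

**Theorem 3.** *For all $\lambda,\sigma>0$ and all $\tilde N\ge0$,*

$$\mathcal R\ge c\min\Big\{1,\ \mathcal V+\mathcal B+\mathcal S+\frac{\mathcal B}{\sqrt{n\lambda}}+e^{-3\tau}\Big\}.$$

Thus, under (7) with $\delta=1/20$, the quantities $\min\{1,\mathcal R\}$ and $\min\{1,\mathcal V+\mathcal B+\mathcal S\}$ agree up to constants. Optimizing the tuning parameters gives the value of any given amount of padding.

**Corollary 1.** *Let $0<r<1/2$, $\varepsilon>0$ and $N\ge C_2\varepsilon^{-(1+s)/r}$. Put $\omega_m=\varepsilon^\theta m^{-\min\{2r,1/2\}}$. Then*

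$$c(\varepsilon+\omega_m)\le\inf_{\lambda,\sigma}\mathcal R\le C(\varepsilon+\omega_m)\log n.$$

The next result gives the amount of unlabeled data needed to reach the benchmark, with no relation assumed between $N$ and $\varepsilon$.

**Corollary 2.** *Let $0<r\le1$ and*

$$m_*=\frac{\eta^{-1/r}}N+(\varepsilon+\eta\sqrt\varepsilon)\,\eta^{-1/(2r)}.$$

*If $m\ge Cm_*\log n$, then suitable $\lambda,\sigma$ give $\mathcal R\le C\eta\log n$. Conversely, if some $\lambda,\sigma$ give $\mathcal R\le H\eta$, where $1\le H\le c/\eta$, then $m\ge cH^{-C}m_*$.*

**Corollary 3.** *Let $\varepsilon=0$, $0<r\le1$ and $n\ge CN^{1/(2r+s)}\log n$. The choice $\lambda=N^{-1/(2r+s)}$ gives $\mathcal R=O(N^{-r/(2r+s)})$ whenever*

$$\sigma\ge C\Big(m\log n+N^{\frac{1-2r}{4r+2s}}\Big).$$

*Conversely, for any choice of $\lambda$, this rate requires $\sigma$ to be at least of order $m\log N+N^{(1-2r)/(4r+2s)}$.*

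**Remark 2.** *Corollary 2 of [11] assumes $r+s\ge1/2$, $m\ge N^{(1-2r)/(2r+s)}$ and at least $\sigma\ge mN^{(2r+3)/(4r+2s)}(\log N)^4$. With that tuning and $r\le1/2$, Theorem 3 shows that a single corrupted label keeps $\mathcal R$ bounded away from zero. By contrast, suppose that $r<1/2$, $r+s\ge1/2$ and $\varepsilon\asymp N^{-r/(2r+s)}$, the largest order of contamination compatible with the clean rate. Then $m_*\asymp N^{(1-2r)/(4r+2s)}$, the square root of the ratio assumed in [11] for clean data. For $r\ge1/2$, we always have $m_*\le3$.*

## 3. Proofs

Let $\psi_\sigma(t)=\max\{-\sigma,\min\{t,\sigma\}\}$. The minimizer in (2) is characterized by

$$\lambda\hat f=\frac1n\sum_{i=1}^na_iK_{x_i},\qquad a_i=\psi_\sigma(y_i^*-\hat f(x_i)).\tag{8}$$

In particular, $\|\hat f\|_\infty\le\sigma/\lambda$, so a sufficiently large label has score $a_i=\sigma$.

### 3.1. Useful Estimates

We condition on $O$ and write

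$$J=\{1,\dots,n\}\setminus O,\qquad\|f\|_J^2=\frac1n\sum_{i\in J}f(x_i)^2,\qquad Tf=\frac1n\sum_{i\in J}f(x_i)K_{x_i}.$$

Put $\|f\|_\lambda^2=\|f\|_\rho^2+\lambda\|f\|_K^2=\|(L_K+\lambda)^{1/2}f\|_K^2$. For $r<1/2$, the spectral theorem shows, as in [15], that $f_\lambda=(L_K+\lambda)^{-1}L_Kf^*$ satisfies

$$\|f_\lambda-f^*\|_\rho\le\lambda^r,\qquad\|f_\lambda\|_K\le\lambda^{r-1/2}.\tag{9}$$

The first lemma is deterministic and produces the overshoot term.

**Lemma 1.** *Let $F$ be a function with $|F|\le\sigma$. Let $|e_i|\le\sigma/2$ and $|b_i|\le\beta\le\sigma/4$ for $i\in J$. Suppose that*

$$\lambda g=\frac1n\sum_{i\in J}\big[\psi_\sigma(e_i+F(x_i)-g(x_i))-e_i+b_i\big]K_{x_i}.\tag{10}$$

*For $f_0\in\mathcal H_K$, put $A=\|F-f_0\|_J^2+\lambda\|f_0\|_K^2+\beta^2$. Then*

$$\lambda\|g\|_K^2\le3A,\qquad\|F-g\|_J^2\le24A\Big(1+\frac{\sqrt A}{\sigma\sqrt\lambda}\Big).$$

**Proof.** Put $t_i=(F-g)(x_i)$, $d_i=(F-f_0)(x_i)$ and $\phi_i=\psi_\sigma(e_i+t_i)-e_i$. Then $\phi_i$ has the sign of $t_i$, and $\min\{|t_i|,\sigma/2\}\le|\phi_i|\le|t_i|$. Hence

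$$\phi_id_i\le\tfrac14\phi_it_i+d_i^2,\qquad b_id_i\le\tfrac12(\beta^2+d_i^2),\qquad\beta|t_i|\le\tfrac12(\phi_it_i+\beta^2).$$

The last inequality uses $\phi_i=t_i$ when $|t_i|\le\sigma/2$, and $\beta\le|\phi_i|/2$ otherwise. Taking the inner product of (10) with $g-f_0$ gives

$$\frac\lambda2(\|g\|_K^2-\|f_0\|_K^2)\le\frac1n\sum_J(\phi_i+b_i)(d_i-t_i)\le-\frac1{4n}\sum_J\phi_it_i+\frac32\|F-f_0\|_J^2+\beta^2.$$

Therefore $\lambda\|g\|_K^2\le3A$ and $\frac1n\sum_J\phi_it_i\le6A$. To finish, use $t_i^2\le\phi_it_i\max\{1,2|t_i|/\sigma\}$ and $|t_i|\le\sigma+\sqrt{3A/\lambda}$. □

For the probability estimates, let $\gamma=m(N-k)/(n-k)\in[1-\varepsilon,1]$ and define

$$\xi_i=y_i^*-\gamma f^*(x_i),\qquad Z=\frac1n\sum_J\xi_iK_{x_i},\qquad\zeta_1=(T+\lambda)^{-1}Z,$$

$$\mathcal G=\|(L_K+\lambda)^{-1/2}Z\|_K,\qquad\Gamma=\sup_{\|g\|_\lambda\le1}\Big\{\frac1k\sum_O|g(x_i)|-\frac1{n-k}\sum_J|g(x_i)|\Big\}.$$

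We set $\Gamma=0$ if $k=0$.

**Lemma 2.** *Suppose that $n\lambda\ge C_1\log(n/\delta)$, with $C_1$ large enough. With probability at least $1-\delta$, the following hold with a constant $C$ independent of $C_1$:*

*(a) $L_K+\lambda\preceq3(T+\lambda)$;*

*(b) $\|f^*-f_\lambda\|_J^2\le2\lambda^{2r}$, if $r<1/2$;*

*(c) $\max_{i\in J}|\xi_i-\zeta_1(x_i)|\le Cm\log(n/\delta)$;*

*(d) $\mathcal G\le C\delta^{-1}(N\lambda^s)^{-1/2}$;*

*(e) $\varepsilon\Gamma\le C\delta^{-1}\sqrt\varepsilon\,(N\lambda^s)^{-1/2}$.*

**Proof.** We allow failure probability $\delta/5$ in each part.

(a) Let $T'$ be the empirical covariance operator of $n'$ independent inputs. By [16] (Lemma 3.6), if $C\log(n'/\delta')/n'\le\lambda\le\|L_K\|$, then $L_K+\lambda\preceq2(T'+\lambda)$ with probability at least $1-\delta'$. For $\lambda>\|L_K\|$, this inequality is trivial. Apply it with $n'=n-k\ge7n/8$.

(b) By (9), the variables $(f^*-f_\lambda)^2(x_i)$ are bounded by $4\lambda^{2r-1}$ and have mean at most $\lambda^{2r}$. Chernoff's bound gives failure probability at most $e^{-n\lambda/12}$.

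(c) Let $G$ be the Gram matrix on $J$. The vector $(\xi_i-\zeta_1(x_i))_{i\in J}$ equals $n\lambda(G+n\lambda)^{-1}\xi$. Each row $(v_j)$ of $n\lambda(G+n\lambda)^{-1}$ depends only on the inputs and has Euclidean norm at most one.

Reordering $J$ does not change the maximum in (c). After a uniformly random reordering, we may write $y_j^*=m\chi_jy_j$. Here the pairs $(x_j,y_j)$, $j\in J$, are independent with law $\rho$, and $\chi$ is the indicator of an independent uniform subset of size $N-k$. Since $m\mathbb E\chi_j=\gamma$,

$$\frac1m\sum_Jv_j\xi_j=\sum_Jv_j\chi_j(y_j-f^*(x_j))+\sum_J(\chi_j-\mathbb E\chi_j)v_jf^*(x_j).$$

Condition on the inputs. Given also $\chi$, Bernstein's inequality and (5) bound the absolute value of the first sum by $Ct$ with probability at least $1-2e^{-t}$, for $t\ge1$. The second sum is a centered sample without replacement from numbers whose squares sum to at most one. Its moment generating function is bounded by that for sampling with replacement [17] (Theorem 4), so it satisfies the same bound. A union bound over the rows proves (c).

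(d) In the original ordering, the summands of $Z$ are independent, and $n\mathbb EZ=(m(N-k)-\gamma(n-k))L_Kf^*=0$. Also, $\mathbb E\|(L_K+\lambda)^{-1/2}K_X\|_K^2=\mathcal N(\lambda)$. Thus

$$\mathbb E\mathcal G^2\le n^{-2}(4m^2N+n)\mathcal N(\lambda)\le5\mathcal N(\lambda)/N,$$

and we apply (4) and Markov's inequality.

(e) Center both averages in $\Gamma$ at $\mathbb E|g(X)|$. Symmetrization and contraction [18] give

$$\mathbb E\Gamma\le2\sqrt{\mathcal N(\lambda)/k}+2\sqrt{\mathcal N(\lambda)/(n-k)}\le4\sqrt{\mathcal N(\lambda)/k}.$$

Since $\Gamma\ge0$, Markov's inequality applies again. □

The lower bounds use a rare input of high leverage, a device familiar from least squares [19]. Here that input may be observed many times and still fail to restrain the fit, because its scores are bounded.

**Lemma 3.** *Let $0<\lambda\le1$, $0<u\le\sigma$ and $w=\frac1{40}\max\{u\sqrt\lambda/\sigma,\,1/n\}$. Take the linear kernel on the two points*

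$$x'=(\sqrt\lambda,0),\qquad x''=(3/5,4/5),$$

*with masses $1-w$ and $w$. Let $f^*(x'')=0$ and $f^*(x')=b$, where $b=\lambda^r/4$ if $r\le1/2$ and $b=0$ otherwise. Then (3) and (4) hold. With probability at least $4/5$ over the inputs, both of the following are true.*

*(a) The point $x'$ carries at least three quarters of all inputs, half of the labeled inputs and half of the inputs indexed by $O$.*

*(b) Let $\lambda f=\frac1n\sum a_iK_{x_i}$ with all $|a_i|\le\sigma$, and put $\alpha'=\frac1n\sum_{x_i=x'}a_i$. If $\max\{\alpha',f(x')\}\ge u$, then*

$$\|f-f^*\|_\rho\ge c\Big(\frac{u^{3/2}}{\sigma^{1/2}\lambda^{1/4}}+\frac u{\sqrt{n\lambda}}\Big).$$

**Proof.** We have $\mathcal N(t)\le\min\{2,1/t\}\le2t^{-s}$. Also, $\|f^*\|_K=5b/(4\sqrt\lambda)$. For $r\le1/2$, Hölder's inequality then gives $\|L_K^{-r}f^*\|_\rho\le\|f^*\|_\rho^{1-2r}\|f^*\|_K^{2r}\le1$.

Let $n''$ be the number of inputs at $x''$. By Markov's inequality, $n''\le10nw\le n/4$ with probability at least $9/10$. Each of the other two claims in (a) fails with probability at most $2w\le1/20$.

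On the resulting event, either $n''=0$ or $n''/n\le u\sqrt\lambda/(4\sigma)$. Hence $\alpha''=\frac1n\sum_{x_i=x''}a_i$ satisfies $|\alpha''|\le u\sqrt\lambda/4$. Now

$$f(x')=\alpha'+\frac{3\alpha''}{5\sqrt\lambda},\qquad f(x'')=\frac{3\alpha'}{5\sqrt\lambda}+\frac{\alpha''}\lambda.\tag{11}$$

The first identity and the hypothesis give $\alpha'\ge0.85u$. The second gives $f(x'')\ge u/(4\sqrt\lambda)$. We conclude with $\|f-f^*\|_\rho\ge\sqrt w\,f(x'')$. □

**Lemma 4.** *If $0<r<1/2$, $\varepsilon>0$ and $\tau\ge1/4$, then $\mathcal B+\mathcal S\ge c(\varepsilon+\omega_m)$.*

**Proof.** By (6), $\mathcal B\ge\varepsilon/4$, $\lambda\le\mathcal B^{1/r}$ and $\sigma\le m\mathcal B/\varepsilon$. Hence

$$\mathcal S\ge(\varepsilon/m)^{1/2}\mathcal B^{1-1/(4r)}.$$

For $r>1/4$, insert $\mathcal B\ge\varepsilon/4$. For $r\le1/4$, the right-hand side is at least $\omega_m=(\varepsilon/m)^{2r}$ whenever $\mathcal B\le\omega_m$. □

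### 3.2. Error Decomposition

We remove the random fluctuations by a linear fit before applying Lemma 1. This is why $\mathcal V$ does not enter the overshoot term.

**Proposition 1.** *Suppose that (7) holds with $C_1$ large enough. On the event of Lemma 2,*

$$\|\hat f-f^*\|_\rho\le3\mathcal G+3\varepsilon\tau\Gamma+C(\mathcal B+\mathcal S).$$

**Proof.** Let $W=\frac1n\sum_Oa_iK_{x_i}$ be the contribution of the outliers to (8). Since $\sigma k/n=\varepsilon\tau$, every $g\in\mathcal H_K$ satisfies

$$\langle W,g\rangle_K\le\frac{2\varepsilon\tau}n\sum_J|g(x_i)|+\varepsilon\tau\Gamma\|g\|_\lambda.$$

The right-hand side is the support function of the set of all elements

$$\frac1n\sum_Jb_iK_{x_i}+W',\qquad|b_i|\le2\varepsilon\tau,\qquad\|(L_K+\lambda)^{-1/2}W'\|_K\le\varepsilon\tau\Gamma.$$

This set is convex, and it is closed as the sum of a compact set and a closed set. By the Hahn–Banach theorem, $W$ has such a representation. Fix one and put $\zeta_2=(T+\lambda)^{-1}W'$. Lemma 2(a) gives

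$$\|\zeta_1\|_\lambda\le3\mathcal G,\qquad\|\zeta_2\|_\lambda\le3\varepsilon\tau\Gamma.\tag{12}$$

By Lemma 2(e) and the last condition in (7), $\|\zeta_2\|_\infty\le\lambda^{-1/2}\|\zeta_2\|_\lambda\le\sigma/8$.

If $r<1/2$, set

$$F=\gamma f^*,\qquad f_0=\gamma f_\lambda,\qquad\Delta=f_\lambda-f^*,\qquad\zeta=\zeta_1+\zeta_2.$$

If $r\ge1/2$, set

$$F=f_0=0,\qquad\Delta=-\lambda(T+\lambda)^{-1}f^*,\qquad\zeta=\zeta_1+\zeta_2+\gamma(f^*+\Delta).$$

In the first case, $\|\Delta\|_\rho\le\lambda^r$ by (9). In the second, $f^*=L_K^{r-1/2}h'$ with $\|h'\|_K\le1$, so $\|\Delta\|_\infty\le1$. Moreover, Lemma 2(a) and the operator monotonicity of $t^{2r-1}$ give

$$\|\Delta\|_\rho\le\sqrt3\,\lambda\,\|(T+\lambda)^{r-1}\|\,\|(T+\lambda)^{1/2-r}L_K^{r-1/2}\|\le3\lambda^r.$$

Put $e_i=y_i^*-F(x_i)-\zeta(x_i)$ for $i\in J$. In both cases,

$$\lambda\zeta=\frac1n\sum_Je_iK_{x_i}+W',\qquad|e_i|\le Cm\log\frac n\delta+\frac\sigma8+1\le\frac\sigma2,$$

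by Lemma 2(c) and (7). Subtracting this identity from (8) shows that $g=\hat f-\zeta$ solves (10), with $\beta=2\varepsilon\tau\le\sigma/4$.

By (9) and Lemma 2(b), we have $A\le4\mathcal B^2$. Lemmas 1 and 2(a) now yield

$$\|g-f_0\|_\rho^2\le3\big(\|g-f_0\|_J^2+\lambda\|g-f_0\|_K^2\big)\le C(\mathcal B^2+\mathcal S^2).$$

Finally,

$$\hat f-f^*=(g-f_0)+\zeta_1+\zeta_2+\gamma\Delta-(1-\gamma)f^*.$$

The last term has norm at most $\varepsilon\le\mathcal B$. Together with (12), this proves the claim. □

### 3.3. Deriving Main Results

**Proof of Theorem 1.** Part (ii) is the case $m=1$ of Corollary 1, which is proved below without using (i).

For (i), let $\psi$ be an odd nondecreasing version of $\ell'/2$. The representation in (8) holds with $2a_i\in\partial\ell(y_i-\hat f(x_i))$. Two cases are immediate on a single input with $K=1$. If $\psi=0$, then $\hat f=0$, and we take $f^*=1/4$. If $\psi$ is unbounded, take all clean labels to be zero; sufficiently large outliers then force $\hat f>1$. We may therefore assume that $\psi$ is bounded and nonzero.

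Let the noise $U$ have density $2e^{-4|t|}$. Labels $b+U$ with $0\le b\le1/4$ satisfy (5). The function $\Psi(t)=\mathbb E\psi(U+t)$ is odd, and

$$\Psi'(t)=\int2e^{-4|v-t|}\,d\psi(v).$$

Multiply $\ell$ and $\lambda$ by a common factor so that $\Psi'(0)=1$; this leaves $\hat f$ unchanged. Put $\sigma=\tau=\sup\psi$ and define $\mathcal B,\mathcal S$ by (6). Then

$$\sigma\ge1/4,\qquad1/3\le\Psi'(t)\le3\quad\text{for }|t|\le1/4.$$

Suppose that $N'\ge N/2$ clean labels $b+U_i$ share one input, and let $p$ be the value of $\hat f$ there. We have $N\varepsilon^2\ge C_2$. By the Dvoretzky–Kiefer–Wolfowitz inequality [20], the empirical distribution function of the $U_i$ is uniformly within $\varepsilon/16$ of the true one with probability at least $9/10$. Both one-sided versions of $\psi$ have total variation $2\sigma$. Integration by parts therefore shows that the scores of these labels satisfy

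$$\Big|\frac1N\sum a_i-\frac{N'}N\Psi(b-p)\Big|\le\frac{\varepsilon\sigma}8.\tag{13}$$

Whenever we corrupt labels, we make them so large that their scores are at least $\sigma/2$. This is possible because $\|\hat f\|_\infty\le\sigma/\lambda$.

First take a single input with $K=\min\{\lambda,1\}$. Put $\Lambda=\max\{\lambda,1\}$ and $b=\min\{\lambda,1\}^r/4$, so that $\Lambda p=\frac1N\sum a_i$.

- With $f^*=0$ and $k$ outliers, (13) gives either $p>1/4$ or $\Lambda p\ge\varepsilon\sigma/8-3\max\{p,0\}$. Thus $p\ge\min\{1/4,\varepsilon\sigma/(32\Lambda)\}$.
- If $\varepsilon\sigma\le\Lambda b$, take $f^*=b$ and no outliers. Then $p\ge0.9b$ would imply $\Lambda p\le0.3b+\Lambda b/8$, which is impossible. The error is therefore at least $b/10$.

Together, these give $\mathcal R\ge c\min\{1,b+\varepsilon\sigma/\Lambda\}\ge c\min\{1,\mathcal B\}$.

If $\mathcal B<1$, use the design of Lemma 3 with $u=\mathcal B/96$, noise $U$ and $k$ outliers. With probability at least $7/10$, the event of that lemma holds and (13) holds at $x'$. If $\hat f(x')<u$, then $\Psi(b-\hat f(x'))\ge b/3-3u$, and so

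$$\alpha'\ge\frac b6-3u+\frac{\varepsilon\sigma}4-\frac{\varepsilon\sigma}8\ge\frac{\mathcal B}{24}-3u=u.$$

Lemma 3(b) gives $\mathcal R\ge c\mathcal S$. In all cases $\mathcal R\ge c\min\{1,\mathcal B+\mathcal S\}$, and Lemma 4 with $m=1$ finishes the proof. □

**Proof of Theorem 2.** Insert Lemma 2(d),(e) into Proposition 1.

If $\varepsilon=0$, then $Z$ is the difference of $\frac1N\sum_{i\le N}y_iK_{x_i}-L_Kf^*$ and $\frac1n\sum_{i\le n}f^*(x_i)K_{x_i}-L_Kf^*$. Apply to each the Hilbert space Bernstein bound stated in [11] (Lemma 3). With probability at least $1-\delta/5$,

$$\mathcal G\le C\Big(\frac1{N\sqrt\lambda}+\sqrt{\frac{\mathcal N(\lambda)}N}\Big)\log\frac2\delta.$$

When $N\lambda^{1-s}\ge1$, this is at most $C\mathcal V\log(2/\delta)$, and we use it in place of Lemma 2(d). □

**Proof of Theorem 3.** It suffices to give, for each term, an example in which the error reaches a constant multiple of that term, capped at one, with probability greater than $1/20$.

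*Step 1: the term $e^{-3\tau}$.* Take one input with $K=1$. Let $Y=3\tau+1$ with probability $\pi=\frac12e^{-3\tau-1}$, and let $Y=0$ otherwise. Conditions (3)–(5) hold. With probability at least $1/3$, the number $j$ of nonzero labels is at most $3\pi N/2\le n/2$. If $\hat f>0$, then (8) gives

$$\psi_\sigma(\hat f)\le\frac{j\sigma}{n-j}\le3\pi\tau<\sigma.$$

Thus $\hat f\le3\pi\tau=f^*-\pi$. This gives the term $e^{-3\tau}$ and proves the theorem when $\tau<1/4$. From now on, $\tau\ge1/4$.

*Step 2: the term $\lambda^r$.* Take one input with $K=\kappa=\min\{\lambda,1\}$ and constant labels $b=\kappa^r/4$. The value $b/(1+\lambda/\kappa)$ has all its residuals in $[-\sigma,\sigma]$ and solves (8). Its error is at least $b/2$. This also proves the theorem when $\lambda>1$. From now on, $\lambda\le1$.

*Step 3: the terms $\mathcal V$ and $\varepsilon\tau$.* Let $1\le d\le\min\{\lambda^{-s},N\}$. Take the linear kernel, the uniform distribution on $d$ orthogonal vectors of squared length $\lambda d$, and $f^*=0$. Then $\mathcal N(t)=d\lambda/(\lambda+t)\le d(\lambda/t)^s\le t^{-s}$.

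Let $j(i)$ be the index of the vector $x_i$. Let $n_j$ be the number of inputs at the $j$th vector, $p_j$ the fitted value there, and $D_j=n_j+n/d$. Equation (8) becomes

$$\frac nd\,p_j=\sum_{j(i)=j}\psi_\sigma(y_i^*-p_j).$$

We have $\mathbb ED_{j(i)}\le3n/d$. For any fixed nonempty index set $Q$, the inequalities of Markov and Jensen give, with probability at least $3/4$,

$$\sum_{i\in Q}D_{j(i)}^{-2}\ge|Q|\Big(\frac d{12n}\Big)^2.\tag{14}$$

First let the labels be independent and uniform on $\{\pm1/8\}$, with no corruption. The values $p_j=D_j^{-1}\sum_{j(i)=j}y_i^*$ solve the equations, because their residuals are at most $m/4\le\sigma$ in absolute value. Given the inputs, $\|\hat f\|_\rho^2=d^{-1}\sum p_j^2$ has mean

$$\frac{m^2}{64d}\sum_{i\le N}D_{j(i)}^{-2},$$

and its second moment is at most three times its squared mean. By the Paley–Zygmund inequality and (14), $\|\hat f\|_\rho^2\ge cd/N$ with probability at least $\frac34\cdot\frac1{12}=\frac1{16}$.

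Next let the clean labels be zero, and give every outlier the score $\sigma$. If $k_j$ outliers fall on the $j$th vector, then $p_j\ge k_j\sigma/D_j$. Using $k_j^2\ge k_j$ and (14) with $Q=O$, we obtain

$$\|\hat f\|_\rho^2\ge\frac{\sigma^2kd}{144n^2}=\frac{\varepsilon\tau^2d}{144N}$$

with probability at least $3/4$. With $d=\lfloor\min\{\lambda^{-s},N\}\rfloor$, the two examples give $\mathcal R\ge c\min\{1,\mathcal V\}$. With $d=1$, the second example gives $p_1\ge\varepsilon\tau/2$.

*Step 4: the terms $\mathcal S$ and $\mathcal B/\sqrt{n\lambda}$.* Use Lemma 3 with $u=(b+\varepsilon\tau)/8\le\sigma$. Take noiseless labels, and replace those indexed by $O$ by $\tau$. The function

$$\varphi(p)=\frac1n\sum_{x_i=x'}\psi_\sigma(y_i^*-p)$$

is nonincreasing and 1-Lipschitz. Since $b\le\tau$, Lemma 3(a) gives $\varphi(0)\ge\frac12\max\{b,\varepsilon\tau\}\ge2u$. Therefore $\hat f(x')<u$ implies $\alpha'=\varphi(\hat f(x'))\ge u$, and Lemma 3(b) applies.

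For $r\le1/2$, we have $u\ge\mathcal B/32$, which finishes the proof. For $r>1/2$, we have obtained both terms with $\varepsilon\tau$ in place of $\mathcal B$. The remaining parts are covered by Steps 2 and 3, because

$$\lambda^{3r/2}\sigma^{-1/2}\lambda^{-1/4}\le2\lambda^r,\qquad\lambda^r/\sqrt{n\lambda}\le\mathcal V.\qquad\square$$

**Proof of Corollary 1.** The lower bound follows from Theorem 3, together with Lemma 4 when $\tau\ge1/4$.

For the upper bound, put $t=\max\{\varepsilon,\omega_m\}$ if $r\le1/4$, and $t=\varepsilon$ otherwise. Choose

$$\lambda=t^{1/r},\qquad\tau=C_1(t/\varepsilon)\log(20n).$$

Then $N\lambda^{1+s}\ge C_2$ and $n\lambda\ge\sqrt{C_2}\,n^{s/(1+s)}$. So (7) holds with $\delta=1/20$ when $C_2$ is large. Also, $(N\lambda^s)^{-1}\le\varepsilon^{1/r}\le\varepsilon^2$. It follows that

$$\mathcal V+\mathcal B\le Ct\log n,\qquad\mathcal S\le C(\varepsilon/m)^{1/2}t^{1-1/(4r)}\log n\le C\omega_m\log n.$$

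Theorem 2 gives the result. □

**Proof of Corollaries 2 and 3.** Put $\lambda_*=\eta^{1/r}$, so that $(N\lambda_*^s)^{-1}\le\eta^2$. For sufficiency in Corollary 2, choose

$$\lambda=\lambda_*,\qquad\tau=C_1\log(20n)+\frac\eta{m\sqrt{\lambda_*}}.$$

We have $n\lambda_*\ge m/m_*$ and $\varepsilon/(m^2N\lambda_*^{1+s})\le(m_*/m)^2$, so (7) holds. The definition of $m_*$ also gives

$$(\varepsilon+\eta\sqrt\varepsilon)\tau\le C\eta\log n,\qquad\mathcal B/(\sigma\sqrt{\lambda_*})\le2.$$

Hence $\mathcal V+\mathcal B+\mathcal S\le C\eta\log n$. If $\varepsilon=0$, then $\mathcal V=\mathcal B=\eta$, and $\mathcal S\le\eta$ for every $\sigma\ge\eta/\sqrt{\lambda_*}=N^{(1-2r)/(4r+2s)}$. This proves sufficiency in Corollary 3.

For necessity, let $\lesssim$ hide factors $CH^C$. Since $H\eta$ is below a small constant, every term of the sum in Theorem 3 is $\lesssim\eta$, and $\tau\ge1/4$. In particular, $\lambda\lesssim\lambda_*$.

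We also have $\mathcal B\gtrsim\eta$. This is immediate if $\eta=\varepsilon$. Otherwise, $\mathcal V\lesssim\eta$ forces $\lambda\gtrsim\lambda_*$. The bounds on $\mathcal B/\sqrt{n\lambda}$ and $\mathcal S$ now give

$$n\lambda_*\gtrsim1,\qquad m\tau=\sigma\gtrsim\eta/\sqrt{\lambda_*}.\tag{15}$$

Moreover, $\varepsilon\tau\lesssim\eta$. If $\eta>\varepsilon$, then $(N\lambda^s)^{-1}\gtrsim\eta^2$, so $\mathcal V\lesssim\eta$ implies $\sqrt\varepsilon\,\tau\lesssim1$. If $\eta=\varepsilon$, then $\eta\sqrt\varepsilon\le\varepsilon$. In either case, $(\varepsilon+\eta\sqrt\varepsilon)\tau\lesssim\eta$, and (15) yields $m\gtrsim m_*$.

Necessity in Corollary 3 follows from (15) and $e^{-3\tau}\lesssim\eta$. □

## 4. Numerical Example

The two-point design can be solved exactly in the limit $N\to\infty$ with $m$ fixed, so no simulation is needed. Let all clean labels be zero, and let a fraction $\varepsilon$ of the labels at $x'$ be very large. The fit is determined by (11) together with

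$$\alpha'=(1-w)\big\{\varepsilon\tau-(1-\varepsilon/m)\psi_\sigma(\hat f(x'))\big\},\qquad\alpha''=-w\,\psi_\sigma(\hat f(x'')).$$

For $\varepsilon=0.01$, $\tau=1$, $\lambda=10^{-12}$ and $w=10^{-9}$, the rounded values are as follows.

| $m$ | $\hat f(x')$ | $\hat f(x'')$ | $\lVert\hat f-f^*\rVert_\rho$ |
|---|---|---|---|
| 1 | 0.0047 | 2194 | 0.070 |
| 2 | 0.0044 | 1367 | 0.043 |
| 3 | 0.0041 | 544 | 0.018 |
| 4 | 0.0039 | 3.7 | 0.0039 |

The supervised fit is accurate at $x'$, where the outliers are. Almost all of its error occurs at $x''$, where every label is correct. Padding removes this error while leaving the pull $\varepsilon\tau$ of the outliers unchanged.

## 5. Discussion

Zero labels let Huber regression cut off large labels at one level and resist large fitted values at a higher one. Outside the RKHS, this improves the contamination error from $\varepsilon^\theta$ to $\varepsilon$, up to a logarithm. No even convex function of the residual can achieve this in the supervised scheme. The gain persists for arbitrarily large labeled samples, because padding changes the loss being minimized.

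Our lower bounds concern these regularization schemes, in the worst case over kernels and distributions. They do not say that every estimator needs unlabeled data. For instance, clipping the output at a known bound for $|f^*|$, as in [21], removes the large overshoots in our examples. The upper bound assumes that the corrupted indices are independent of the data, and we have not determined the error for parameters outside the range (7).

## References

1. Huber, P.J. Robust estimation of a location parameter. *Ann. Math. Stat.* **1964**, *35*, 73–101.
2. Christmann, A.; Steinwart, I. Consistency and robustness of kernel-based regression in convex risk minimization. *Bernoulli* **2007**, *13*, 799–819.
3. Köhler, H. On the connection between Lp- and risk consistency and its implications on regularized kernel methods. *arXiv* **2023**, arXiv:2303.15210.
4. Feng, Y.; Wu, Q. A statistical learning assessment of Huber regression. *J. Approx. Theory* **2022**, *273*, 105660.
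5. Feng, Y.; Wu, Q. Understanding robust machine learning for nonparametric regression with heavy-tailed noise. *arXiv* **2025**, arXiv:2510.09888.
6. Chinot, G. ERM and RERM are optimal estimators for regression problems when malicious outliers corrupt the labels. *Electron. J. Stat.* **2020**, *14*; arXiv:1910.10923.
7. Kalogridis, I. Generalized nonparametric regression in reproducing kernel Hilbert spaces: Consistency and rates of convergence. *arXiv* **2026**, arXiv:2606.22993.
8. Caponnetto, A.; Yao, Y. Cross-validation based adaptation for regularization operators in learning theory. *Anal. Appl.* **2010**, *8*, 161–183.
9. Blanchard, G.; Krämer, N. Optimal learning rates for kernel conjugate gradient regression. In *Advances in Neural Information Processing Systems 23*, 2010.
10. Guo, Z.C.; Shi, L.; Wu, Q. Learning theory of distributed regression with bias corrected regularization kernel network. *J. Mach. Learn. Res.* **2017**, *18*; arXiv:1708.01960.
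11. Wang, Y.; Wang, B.; Peng, C.; Li, X.; Yin, H. Huber regression analysis with a semi-supervised method. *Mathematics* **2022**, *10*, 3734.
12. Caponnetto, A.; De Vito, E. Optimal rates for the regularized least-squares algorithm. *Found. Comput. Math.* **2007**, *7*, 331–368.
13. Lin, J.; Rudi, A.; Rosasco, L.; Cevher, V. Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Appl. Comput. Harmon. Anal.* **2020**, *48*, 868–890.
14. Fischer, S.; Steinwart, I. Sobolev norm learning rates for regularized least-squares algorithms. *J. Mach. Learn. Res.* **2020**, *21*, 1–38.
15. Smale, S.; Zhou, D.X. Learning theory estimates via integral operators and their approximations. *Constr. Approx.* **2007**, *26*, 153–172.
16. Rudi, A.; Canas, G.D.; Rosasco, L. On the sample complexity of subspace learning. In *Advances in Neural Information Processing Systems 26*, 2013.
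17. Hoeffding, W. Probability inequalities for sums of bounded random variables. *J. Am. Stat. Assoc.* **1963**, *58*, 13–30.
18. Boucheron, S.; Lugosi, G.; Massart, P. *Concentration Inequalities*; Oxford University Press: Oxford, UK, 2013.
19. Mourtada, J.; Vaškevičius, T.; Zhivotovskiy, N. Distribution-free robust linear regression. *Math. Stat. Learn.* **2021**, *4*, 253–292.
20. Massart, P. The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* **1990**, *18*, 1269–1283.
21. Steinwart, I.; Christmann, A. *Support Vector Machines*; Springer: New York, NY, USA, 2008.
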